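# CONVERGENCE TO THE TRUTH BY CHANCE

Claude

*Autonomous unpublished manuscript*

A learner *AE* converges, in the sense of Kelly and Glymour, if it eventually settles each sentence of its language correctly. We show that a computable learner may need to toss a coin in order to do so. There is a computable directed graph to whose ∀∃ theory no deterministic computable learner converges, not even one designed for that graph alone. Yet for each ε > 0 some randomized computable learner converges to it with probability at least 1 − ε. For every real p in [0,1) there is also a class of computable graphs whose ∀∃ theories an ineffective learner identifies all at once, and on which the best chance a computable learner can guarantee is exactly p. The examples are optimal in two respects. The coin can be eliminated whenever success has probability one. It can also be eliminated when the guaranteed probability exceeds one half and the hypothesis language is either ∃∀ or closed under negation.

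## 1. Introduction: Convergent Realism and Chance

> All human affairs rest upon probabilities, and the same thing is true everywhere. (Peirce 1878)

Peirce hoped that inquiry would eventually answer each clear question, and he was willing to trust methods that succeed only with high probability. Kelly and Glymour (1989) made the first idea precise. They also proved, in their Theorem 1, that some discovery problems are solvable by ideal agents but not by machines. It is natural to ask whether a machine can recover part of the loss by accepting a small chance of failure.

There is a familiar reason to think not. A deterministic machine can simulate every run of a randomized one and take a vote. If most runs converge to the truth, then on each question the majority is eventually right.

But a theorist is answerable for the consequences of what he says. As in the lottery paradox (Kyburg 1961), sentences that each command a majority may jointly entail a falsehood. When convergence is all at once, the difficulty passes, since most runs eventually agree about everything. When convergence is piecemeal, there may always be new questions on which the votes conflict, and these conflicts may entail the same old falsehood again and again.

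In this paper we show that no computable method avoids this difficulty in general. It first arises for ∀∃ hypotheses, and one binary predicate is enough. The gap established by Kelly and Glymour's Theorem 1 turns out to contain a separate level for every probability.

## 2. Effective Learners and Random Learners

We follow Kelly and Glymour's framework; Kelly (1996) treats it at length. A *language* $L$ is a recursive set of first-order sentences over a finite vocabulary. An *environment* $e$ for a countable structure $R$ lists exactly the atomic and negated atomic formulas satisfied in $R$ under some assignment of the variables onto the domain. Its first $t$ entries form $e_t$. A *learner* maps such finite sequences to recursively axiomatizable sets of $L$-sentences. It is *effective* if it computes a recursively enumerable (r.e.) index for each conjecture.

**DEFINITION 1.** A learner $f$ *AE converges* on an environment $e$ for $R$ iff for each $s\in L$ and all sufficiently large $t$,
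$$f(e_t)\models s \iff R\models s.$$
It *EA converges* iff a single bound on $t$ serves for all $s$.

A *problem* is a pair $\langle K,L\rangle$, where $K$ is a class of countable structures. To solve it, a learner must converge on every environment for every member of $K$. The problems solvable in the two senses form the classes $[AE]$ and $[EA]$. Those solvable by effective learners form $[AEe]$ and $[EAe]$.

**DEFINITION 2.** A *random learner* is an oracle machine $f$ such that $f^w(\sigma)$ halts with an index for a conjecture, for every data sequence $\sigma$ and every sequence $w$ of coin tosses. A problem is in $[AEe]_p$ iff some random learner *AE* converges with probability at least $p$ on each environment for each member of $K$.

Probabilities refer to the fair-coin measure $\mu$, and we usually suppress $w$. If $f$ converges on $e$ with probability at least $p$, then Fatou's lemma gives
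$$\liminf_t \mu\big(f(e_t)\models\Gamma\big)\ge p,\qquad \limsup_t\mu\big(f(e_t)\models s\big)\le 1-p \tag{1}$$
for every finite set $\Gamma$ of true $L$-sentences and every false $s\in L$.

By the completeness theorem, the event $f(\sigma)\models\Gamma$ is the union of a computable increasing sequence of clopen sets, uniformly in $\sigma$ and $\Gamma$. So the condition that its probability exceeds a given rational is r.e.

We call a formula $\Sigma_n$ or $\Pi_n$ when the usual prenex operations put it into that form, with vacuous quantifiers allowed. A *graph* is a structure for one binary predicate $Q$. We write $L_Q$ for the language of all prenex $\Pi_2$ sentences in $Q$ without identity. In Kelly and Glymour's notation, $L_Q\in P_2F_0I_0\Pi_2$.

## 3. The Criteria Compared

Our main results are two examples.

**THEOREM 1.** *There is a computable graph $R$ such that $\langle\{R\},L_Q\rangle\in[AEe]_p$ for every $p<1$, although every effective learner fails to AE converge on one fixed computable environment for $R$.*

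**THEOREM 2.** *For each real $p\in[0,1)$ there is a class $K_p$ of computable graphs, each with a decidable theory, such that $\langle K_p,L_Q\rangle\in[EA]$ and*
$$\langle K_p,L_Q\rangle\in[AEe]_q\iff q\le p .$$

In both theorems the successful random learners conjecture a single sentence at each stage. The lower bounds hold against learners that conjecture arbitrary r.e. theories.

The following table places the examples among the cases in which a coin is useless.

| Criterion | Language | Guaranteed probability | Can the coin always be removed? |
|---|---|---|---|
| effective *AE* | any | 1 | Yes (Prop. 1) |
| effective *AE* | $\Sigma_1$, $\Pi_1$, $\Sigma_2$, or closed under negation | above 1/2 | Yes (Prop. 2) |
| effective *EA* | any | above 1/2 | Yes (Prop. 3) |
| ineffective *AE* | any | above 1/2 | Yes (Prop. 4) |
| effective *AE* | $L_Q$ | any value below 1 | No (Theorems 1, 2) |

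The closest earlier results point the other way. De Leeuw, Moore, Shannon and Shapiro (1956) showed that a set enumerated with positive probability is r.e. Pitt (1989) showed, for the two standard criteria of function identification in the limit, that probability greater than $1/(k+1)$ can be exchanged for a team of $k$ deterministic learners, one of which succeeds. Thus only the probabilities $1,1/2,1/3,\dots$ matter there. Kinber and Zeugmann (1991) found the same breakpoints for one-sided error.

Randomness is known to be more useful when a learner's conduct is constrained. Examples are bounds on mind changes (Wiehagen, Freivalds and Kinber 1984; Ambainis 1996) and monotonicity requirements (Meyer 1997). Under some such constraints it helps even at probabilities near one. In those settings, however, any single target can be learned by a machine that simply names it.

Theorem 1 places no constraint on conduct and concerns a single target. No team of deterministic effective learners, of any size, can replace the coin. I know of no earlier separation of random from deterministic learners at high probability for *AE* convergence.

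## 4. Positive Results: Doing Without the Coin

The arguments in this section are variants of voting. Fix an effective enumeration $s_0,s_1,\dots$ of $L$. For a random learner $f$, let
$$M_t=\{s\in L:\mu(f(e_t)\models s)>1/2\}.$$
An r.e. index for $M_t$ can be computed from $e_t$.

**PROPOSITION 1.** $[AEe]_1=[AEe]$.

*Proof.* Let $f$ succeed with probability one. At stage $t$, conjecture all $s_i$ with $\mu(f(e_t)\models s_i)>1-2^{-i-2}$. By (1), each truth is eventually always included.

With probability at least $1/2$, the theory $f(e_t)$ entails our whole conjecture, and hence each of its consequences. By (1), a given falsehood can be such a consequence only finitely often. Q.E.D.

Below probability one, voting can still be made safe if we have a separate way of guessing each truth value in the limit.

**PROPOSITION 2.** *Let $\langle K,L\rangle\in[AEe]_p$ with $p>1/2$. Suppose that every sentence of $L$ is equivalent to a $\Sigma_2$ sentence, or that $L$ is closed under negation up to equivalence. Then $\langle K,L\rangle\in[AEe]$.*

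*Proof.* Let $e$ be an environment for a member of $K$. By (1), $s$ is false iff $s\in M_t$ for only finitely many $t$. This condition is $\Sigma^0_2$ relative to $e$, uniformly in $s$.

The truth of $s$ is also uniformly $\Sigma^0_2$ relative to $e$. Under the first hypothesis, it says that some choice of variables for the existential quantifiers never meets a counterinstance. Under the second, it is the falsity of the negation. In either case the required equivalent sentence can be found by proof search.

At stage $t$, find for each of the two conditions the least witness not refuted by $t$ steps of computation on $e_t$. Guess that $s$ is true iff the witness for truth is the smaller. One witness stabilizes and the other tends to infinity, so the guesses converge correctly.

Let $\Gamma_{t,n}$ consist of those of $s_0,\dots,s_n$ that are guessed true at stage $t$. Conjecture the union of the sets $\Gamma_{t,n}$ for which $\mu(f(e_t)\models\Gamma_{t,n})>1/2$.

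For fixed $n$, the set $\Gamma_{t,n}$ is eventually constant and consists of the truths among $s_0,\dots,s_n$. By (1), it is eventually always included. The sets in the union are nested, so by compactness every $L$-consequence of the union lies in $M_t$. Hence each falsehood is entailed only finitely often. Q.E.D.

**PROPOSITION 3.** *If a random learner solves a problem in the EA sense with probability greater than $1/2$, then the problem is in $[EAe]$.*

*Proof.* For all large $t$, with probability greater than $1/2$, the $L$-consequences of $f(e_t)$ are exactly the truths. Then $M_t$ is exactly the set of truths. Conjecture $M_t$. Q.E.D.

Finally, Pitt's law survives piecemeal convergence if computability is not required.

**PROPOSITION 4.** *Suppose a learner that depends measurably on coin tosses, but need not be effective, solves a problem in the AE sense with probability greater than $1/(k+1)$. Then there are $k$ deterministic, possibly ineffective learners, one of which AE converges on each environment for the problem.*

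*Proof.* Represent a conjecture by its sequence of verdicts, with a 1 in place $i$ iff it entails $s_i$. Let $x$ be the sequence of truth values.

Consider the strings of length at most $t$ that begin the verdict sequence of $f(e_t)$ with probability greater than $1/(k+1)$. At most $k$ of them are maximal. List these, with repetitions if necessary, as $k$ entries. Each initial segment of $x$ is extended by some entry at all late stages.

The $k$ learners choose entries in a fixed order. Each takes a remaining entry having the longest common prefix with its own previous choice.

Suppose each initial segment of $x$ is eventually always extended by an entry available to learner $i$. Once that learner chooses an extension of a given segment at a late enough stage, it does so forever. So either its choices converge to $x$, or they eventually avoid some initial segment of $x$. In the latter case the supposition passes to learner $i+1$. It cannot pass beyond learner $k$, so some learner's choices converge to $x$.

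To turn strings into theories, use the device of Kelly and Glymour's Proposition 8. Take the longest prefix in which the sentences marked 1 entail no sentence marked 0, and conjecture its sentences marked 1. Every initial segment of $x$ passes this test, so convergence is preserved. Q.E.D.

Choosing one of these learners at random succeeds with probability at least $1/k$. So for ineffective agents the best guaranteed probability is always 0 or a unit fraction. Theorem 2 shows how different the effective case is.

## 5. A Family of Worlds

We want sentences that can be assumed together without harm unless they include one of a prescribed list of *conflicts*. In that case they should entail a fixed falsehood.

The difficulty is that the learner answers for all of $L_Q$. Assuming part of a conflict must not commit it, infinitely often, to some other falsehood. We arrange this by making the $i$th conflict operate along paths whose length grows with $i$. A fixed first-order sentence cannot follow paths that are too long.

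### 5.1. Bushes

A vertex $x$ is *looped* if $Qxx$. A *link with label* $j\ge1$, from a looped vertex to a looped vertex, is a directed path with $j$ unlooped interior vertices, which have no other edges. A *ray* at a looped vertex is a one-way infinite directed path of such unlooped vertices, running either out of the looped vertex or into it.

All our graphs are made of looped vertices, links, rays, and separate unlooped cycles. The *star* is one looped vertex with countably infinitely many rays of each direction.

An *arm* is a word of one of the forms
$$(1),\qquad(1,2),\qquad(k,a),\qquad(k,a,2)\qquad(k,a\ge2).$$
To *cap* an arm $(1)$ or $(k,a)$ is to append the letter 2. A *bush* is an infinite set of arms with distinct first letters. It is *live* if it contains the arm $(1)$.

We regard a bush as a graph. It has a looped root, and each arm is a separate chain of links leading away from the root, labelled by the letters of the arm.

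**DEFINITION 3.** A *name* is an odd number greater than 1. A *system* consists of a *tag* $d\ge3$ and a computable list $\kappa_1,\kappa_2,\dots$ of finite sets. Each $\kappa_i$ is either a nonempty set of names, called a *conflict*, or the filler $\{2\}$. A set $Y$ of names is *safe* iff it includes no $\kappa_i$.

Fix a system. A set of arms *meets* $\kappa_i$ if it contains an arm $(k,a)$ with $k\in\{2i,2i+1\}$ and $a\in\kappa_i$.

**DEFINITION 4.** Let $Y$ be a set of names. A bush is *$Y$-admissible* iff none of its arms ends in a member of $Y$ and, if it is live, it meets every $\kappa_i$. The graph $G_Y$ is the disjoint union of countably infinitely many copies of each $Y$-admissible bush, of the star, and of the unlooped directed cycle of length $d$.

The graph $G_Y$ is uncountable, but we shall use only its theory.

Let $D_j(x,y)$ be the existential formula
$$Qxx\wedge Qyy\wedge\exists u_1\dots u_j\Big(Qxu_1\wedge Qu_1u_2\wedge\dots\wedge Qu_jy\wedge\bigwedge_i\neg Qu_iu_i\Big),$$
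and let $\mathrm{End}(y)$ be $\forall u(Qyu\to Quu)$. In our graphs, $D_j(x,y)$ says that a link with label $j$ runs from $x$ to $y$. At the tip of a link in a bush, $\mathrm{End}$ says that the arm ends there.

Define the following, where $k$ ranges over $\{2i,2i+1\}$:
$$\begin{aligned}
o_j&:=\ \forall x\forall y\,\neg\big(D_j(x,y)\wedge \mathrm{End}(y)\big),\\
J_k(c,y)&:=\ \exists x\Big(D_k(c,x)\wedge\bigvee_{a\in\kappa_i}D_a(x,y)\Big),\\
B_i&:=\ \forall c\forall v\Big[D_1(c,v)\wedge \mathrm{End}(v)\to\bigvee_k\Big(\exists y\,J_k(c,y)\wedge\forall y\big(J_k(c,y)\to \mathrm{End}(y)\big)\Big)\Big].
\end{aligned}$$
The sentences $o_j$ and $B_i$ are universal closures of Boolean combinations of existential formulas, so they are $\Pi_2$. Put $z:=o_1$, which says that no bush is live. By pure logic,
$$\{B_i\}\cup\{o_a:a\in\kappa_i\}\models z. \tag{2}$$

Every $B_i$ is true in $G_Y$, and so is $o_\alpha$ for each $\alpha\in Y$. If $Y$ is safe, then $z$ is false in $G_Y$. For we obtain a live admissible bush by taking the arm $(1)$ together with one arm $(2i,a)$, with $a\in\kappa_i-Y$, for each $i$.

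### 5.2. Their Theories

**LEMMA a.** *If $Y\subseteq Y'$, then every $\Pi_2$ sentence true in $G_Y$ is true in $G_{Y'}$.*

*Proof.* The graph $G_{Y'}$ is a union of components of $G_Y$. Suppose $G_{Y'}\models\forall\bar y\,\psi(\bar a,\bar y)$, with $\psi$ quantifier free, and let $\bar b$ be a tuple in $G_Y$.

Finitely many bushes outside $G_{Y'}$ contain members of $\bar b$. Each embeds, as an induced subgraph, in the bush obtained by capping all its uncapped arms. That bush is $Y'$-admissible. Use distinct copies of these capped bushes, disjoint from $\bar a$ and $\bar b$. This embeds the subgraph on $\bar a\bar b$ into $G_{Y'}$ while fixing $\bar a$.

Hence $\psi(\bar a,\bar b)$ holds. So $\Sigma_2$ sentences pass from $G_{Y'}$ to $G_Y$, which is the contrapositive of the claim. Q.E.D.

We next use the locality theorem of Gaifman (1982). Measure distance in the underlying undirected graph. A *basic local sentence* says that there are $k$ points, at pairwise distances greater than $2\rho$, each satisfying a given formula $\psi(x)$ whose quantifiers are restricted to the ball of radius $\rho$ about $x$. The theorem states that every first-order sentence about graphs is logically equivalent to a Boolean combination of basic local sentences, which may use identity. The combination can be found effectively.

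Given $N$, *cut* a graph by replacing each link whose label is at least $N$ with an outgoing ray at its source and an incoming ray at its target. The isomorphism types of the resulting components are the graph's *$N$-pieces*. Call the graph *$N$-repetitive* if each $N$-piece arises from infinitely many of its original components. Every $G_Y$ is $N$-repetitive.

The *$N$-trunk* of a bush is the set of its arms with first letter less than $N$.

**LEMMA b.** *From a system and a finite set $\Delta$ of sentences, one can compute an even $N\ge4$ and a finite set $F$ with the following properties.*

1. *Any two $N$-repetitive graphs with the same $N$-pieces agree on $\Delta$.*
2. *For safe $Y$, the members of $\Delta$ true in $G_Y$ can be computed from $Y\cap F$. The algorithm is uniform, and it halts on every set of names included in $F$.*

*Proof.* Put the members of $\Delta$ in Gaifman's form. Choose an even $N\ge4$ exceeding $2\rho$ for every radius $\rho$ that occurs.

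Cutting a component does not change the set of isomorphism types of its pointed $\rho$-balls. To see this, note that a cut link has at least $2\rho+1$ interior vertices. Its first $\rho$ and last $\rho$ interior vertices correspond to the $\rho$ innermost vertices of the two new rays. Balls centered at these vertices, or at vertices not interior to any cut link, cover at most $2\rho$ interior vertices of each cut link, and so keep their types. The remaining vertices, whether on a cut link or on a new ray, see only a bare directed path.

In an $N$-repetitive graph, therefore, a basic local sentence holds iff some point of some $N$-piece satisfies its formula $\psi$. One such point yields witnesses in infinitely many components. This proves (1).

For (2), let
$$F=\{1,\dots,N\}\cup\bigcup_{i<N/2}\kappa_i.$$
Besides the star and the cycle, $G_Y$ has two kinds of $N$-pieces.

*Pieces detached from an arm.* Every arm other than $(1)$ that does not end in $Y$ belongs to some $Y$-admissible bush that is not live. Replacing its letters greater than $N$ by $N$ leaves its detached pieces unchanged. It still does not end in $Y$, since $N$ is not a name. So it suffices to inspect the finitely many arms with letters at most $N$ that do not end in $Y$.

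*Pieces containing a root.* Such a piece is determined by the $N$-trunk, since the other arms become infinitely many outgoing rays. A set $v$ of arms with distinct first letters below $N$ is the $N$-trunk of a $Y$-admissible bush iff

- no arm of $v$ ends in $Y$, and
- if $(1)\in v$, then $v$ meets $\kappa_i$ for each $i<N/2$.

Necessity is clear. For sufficiency, use the safety of $Y$ to add an arm $(2i,a)$ with $a\in\kappa_i-Y$ for each $i\ge N/2$. Replacing letters outside $F$ by $N$ preserves both the conditions and the piece. So it suffices to inspect the finitely many trunks with letters in $F$.

We thus compute the finite list of $N$-pieces from $Y\cap F$. It remains to decide whether a listed piece satisfies $\exists x\,\psi(x)$.

Each piece is a finite graph with rays attached. Reduce each infinite bundle of like rays at a vertex to a finite bundle larger than the quantifier rank of the sentence. This preserves its truth value: in the Ehrenfeucht game, answer each newly used ray with an unused one. The balls are now finite. Each pointed ball type occurs at a vertex of the finite part or among the first $\rho+1$ vertices of a ray. A finite check completes the decision. Q.E.D.

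### 5.3. Computable Copies

We shall need a computable graph with the theory of $G_X$ for certain $\Pi^0_2$ sets $X$. It is enough that in each conflict we can locate a nonmember of $X$ with at most one change of mind.

**DEFINITION 5.** A *schedule* consists of a system, uniformly r.e. sets of names $C_0\supseteq C_1\supseteq\cdots$, computable choices $a_i,b_i\in\kappa_i$, and an r.e. set $S$. Writing $X=\bigcap_tC_t$, we require that $a_i\notin X$ when $i\notin S$, and that $b_i\notin X$ when $i\in S$.

In particular, $X$ is safe.

**LEMMA c.** *From a schedule one can compute indices for a computable graph $R$ elementarily equivalent to $G_X$, and for a computable environment for $R$.*

*Proof.* Include infinitely many stars and $d$-cycles. For each even $N\ge4$, each $N$-trunk $v$ of a $\varnothing$-admissible bush, and each $t$, build one bush as follows.

- Begin with $v$ and the arms $(2i,a_i)$ for all $i\ge N/2$.
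- If some $i\ge N/2$ enters $S$, cap $(2i,a_i)$ and add the arm $(2i+1,b_i)$.
- If the last letter of an arm of $v$ appears in $C_t$, cap all the uncapped arms of $v$.

No operation changes the edges among existing vertices. Dovetailing therefore yields a computable graph $R$ on the natural numbers, and listing its diagram yields an environment.

Every finished bush is $X$-admissible. For the arms outside the trunk, this follows from Definition 5. The trunk is either capped, in which case the bush is not live, or has no arm ending in $C_t\supseteq X$.

Conversely, if no arm of $v$ ends in $X$, then $v$ is left untouched for all large $t$. So every trunk of an $X$-admissible bush, for even $N\ge4$, occurs in infinitely many components of $R$.

Each piece of a bush is determined by a sufficiently large trunk. Hence, for every even $N\ge4$, the graph $R$ is $N$-repetitive and has the same $N$-pieces as $G_X$. Apply Lemma b. Q.E.D.

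### 5.4. Single Axioms

Lemmas a and b let us enumerate the $\Pi_2$ theory of $G_Y$ from an enumeration of a safe set $Y$. To replace this theory by one sentence, we have the sentence carry out the enumeration itself. It does so in a copy of arithmetic built from links too long to be noticed.

We use Matiyasevich's theorem (see Matiyasevich 1993) in this form: from a program one can compute a polynomial equation that is solvable in the natural numbers iff the program halts.

**LEMMA d.** *From a system, an r.e. index for a set $Y$ of names, and a finite $\Delta\subseteq L_Q$, one can compute a sentence $\theta\in L_Q$ such that, if $Y$ is safe, then for every $s\in\Delta$,*
$$\theta\models s\iff G_Y\models s.$$

*Proof.* Take $N$ and $F$ from Lemma b. For each set $E\subseteq F$ of names, let $\Delta_E$ be the output of that lemma's algorithm. Suppose $Y$ is safe. If $E\subseteq Y$, then $\Delta_E$ is true in $G_Y$ by Lemma a. If $E=Y\cap F$, then $\Delta_E$ contains every member of $\Delta$ true in $G_Y$.

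Let $\mathcal N$ be the natural numbers with the relations Zero, Suc, Add and Mul. Let $T$ be the conjunction of $\exists x\,\mathrm{Zero}(x)$, $\forall x\exists y\,\mathrm{Suc}(x,y)$, and the universal closures of
$$\begin{gathered}
\mathrm{Zero}(y)\to \mathrm{Add}(x,y,x)\wedge \mathrm{Mul}(x,y,y),\\
\mathrm{Add}(x,y,u)\wedge \mathrm{Suc}(y,y')\wedge \mathrm{Suc}(u,u')\to \mathrm{Add}(x,y',u'),\\
\mathrm{Mul}(x,y,u)\wedge \mathrm{Suc}(y,y')\wedge \mathrm{Add}(u,x,u')\to \mathrm{Mul}(x,y',u').
\end{gathered}$$
Choosing a zero and a chain of successors maps $\mathcal N$ homomorphically into any model of $T$. So $T$ entails each existentially quantified conjunction of atoms that is true in $\mathcal N$. By Matiyasevich's theorem, we can compute a sentence $\delta_E$ of that form which is true in $\mathcal N$ iff $E\subseteq Y$. Identity is not needed, since it can be expressed by adding zero.

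Choose distinct labels $j_0$ and $j_{P,i}$, all at least $N$, where $P$ ranges over the four predicates and $i$ over their argument places. Translate an arithmetical sentence $\varphi$ into $\varphi^*$ by restricting its quantifiers to $D_{j_0}(x,x)$ and replacing $P(x_1,\dots,x_k)$ with $\exists u\bigwedge_iD_{j_{P,i}}(u,x_i)$. Then $T^*$ is $\Pi_2$ and each $\delta_E^*$ is $\Sigma_1$. Hence
$$\theta:=T^*\wedge\bigwedge_E\Big(\delta_E^*\to\bigwedge\Delta_E\Big)$$
is $\Pi_2$. Since $T^*\models\delta^*_{Y\cap F}$, the sentence $\theta$ entails every member of $\Delta$ true in $G_Y$.

For the converse, construct a graph $H$ as follows. Give it a looped vertex for each number, with a link labelled $j_0$ to itself. For each true atomic fact $P(n_1,\dots,n_k)$, add a looped vertex with a link labelled $j_{P,i}$ to each $n_i$. Finally, attach infinitely many rays of each direction to every looped vertex.

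The only $N$-piece of $H$ is the star. So by Lemma b, the disjoint union $G_Y\sqcup H$ agrees with $G_Y$ on $\Delta$. No link of $G_Y$ runs from a vertex to itself, so the translation interprets exactly $\mathcal N$ in this union. Thus the union satisfies $T^*$, and it satisfies $\delta_E^*$ only when $E\subseteq Y$. It is therefore a model of $\theta$, and it falsifies each member of $\Delta$ false in $G_Y$. Q.E.D.

**COROLLARY d.** *Let $X$ and $R$ come from a schedule. Suppose that at all late stages $t$ a learner conjectures the sentence $\theta$ obtained from a safe r.e. set $Y_t$ and the first $t$ sentences of $L_Q$. If $Y_t$ converges pointwise to $X$, then the learner AE converges to the $L_Q$-theory of $R$.*

*Proof.* Fix $s$. By Lemma d, for large $t$ the conjecture entails $s$ iff $G_{Y_t}\models s$. By Lemma b, for large $t$ this holds iff $G_X\models s$. Q.E.D.

## 6. Negative Results: The Coin Is Needed

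We defeat a learner by a nest of challenges. Each challenge threatens to make a certain sentence true unless the learner accepts it. It demands acceptance in one of the very conjectures that have already yielded to the challenges below it. A learner that always yields runs into conflicts, so at some level it must refuse forever. The sentence at that level is then made true.

A random learner can choose in advance the levels at which it will refuse. The construction responds only to probabilities, and cannot see that choice.

Two ideas here are borrowed. Choosing a random place at which to take a risk is the "fireworks" method, presented by Rumyantsev and Shen (2013), who credit Gács. Looking for a procedure call that never returns, although all its subcalls do, is familiar from the "golden run" arguments of Nies (2005).

### 6.1. Races

A *race* has as parameters an oracle machine $f$ and integers $1\le r<m$ and $h\ge1$. For the moment it is also given a program for a possibly partial data sequence $e$. Put
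$$\lambda=\frac rm+\frac1h.$$

The race consists of nested calls at *levels* $0,\dots,mh-1$. The levels are divided into $h$ *blocks* of $m$ consecutive levels. Each call receives a fresh name, by which we refer to it.

When a call $\alpha$ is opened, we declare as a conflict every set consisting of $\alpha$ and $r$ of its ancestors whose levels lie in the same block as its own. These sets are appended to the list $\kappa_1,\kappa_2,\dots$. Let $s_\alpha$ be the conjunction of $o_\alpha$ with the sentences $B_i$ for the conflicts just declared. By (2),
$$\{s_\alpha:\alpha\in\kappa\}\models z\quad\text{for every declared conflict }\kappa. \tag{3}$$

Let $A_{t,\alpha}$ be the event that $f(e_t)$ is defined and entails $s_\alpha$. Let $Z_t$ be the event that it is defined and entails $z$. At stage $n$ we have clopen approximations $A_{t,\alpha}[n]$ and $Z_t[n]$, which increase to these events. By (3), we may enlarge $Z_t[n]$ so that
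$$\bigcap_{\alpha\in\kappa}A_{t,\alpha}[n]\subseteq Z_t[n]\quad\text{for every conflict }\kappa\text{ of this race declared by stage }n. \tag{4}$$

Say that $t$ *passes for $\alpha$ at stage $n$* if $\mu(A_{t,\alpha}[n]-Z_t[n])>\lambda$. This is decidable. The race consists of executing `call(mh−1, 0)`, as defined in Figure 1. Each test is made at a new stage.

```
call(level l, floor b):
  take a fresh name α and declare its conflicts;
  for j = 0, 1, 2, ... do                      (round j)
    if l = 0 then t_j := b + j
             else t_j := call(l − 1, b + j);
    if one of t_0, ..., t_j passes for α at the current stage
      then return the first one that does
```

*Figure 1. The procedure for a race.*

**LEMMA e.** *Exactly one call $\alpha$ in a race begins infinitely many rounds. For this call, $\mu(A_{t,\alpha}-Z_t)\le\lambda$ for infinitely many $t$.*

*Proof.* We first show that the top call never returns. Suppose it returns $t$. Then there is a chain of calls $\alpha_0,\dots,\alpha_{mh-1}$, each a child of the next, which return $t$ at stages $n_0<\dots<n_{mh-1}$. Put $V_j=Z_t[n_{jm}]$ for $j<h$, and $V_h=Z_t[n_{mh-1}]$. These sets increase with $j$.

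Fix a block $j$. For each of its $m$ levels $l$, the set
$$E_l=A_{t,\alpha_l}[n_l]-V_j$$
has measure greater than $\lambda$, since $V_j\subseteq Z_t[n_l]$. Any $r+1$ of these calls form a declared conflict. By (4), a point lying in more than $r$ of the sets $E_l$ lies in $V_{j+1}-V_j$. Therefore
$$m\lambda<\sum_l\mu(E_l)\le r+m\,\mu(V_{j+1}-V_j).$$
So each of the $h$ disjoint sets $V_{j+1}-V_j$ has measure greater than $1/h$, which is impossible.

The calls that never return thus form a nonempty finite chain descending from the top. Let $\alpha$ be the lowest. All its children return, so it begins infinitely many rounds. Its ancestors wait forever in a single round, and every other call returns.

A returned value is at least the floor of the call returning it. So the values $t_j$ of $\alpha$ are unbounded. Each is tested at arbitrarily late stages and always fails. Since $\mu(A_{t,\alpha}[n]-Z_t[n])$ tends to $\mu(A_{t,\alpha}-Z_t)$, the inequality follows. Q.E.D.

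We now make the races run on evidence from the very world they determine.

**LEMMA f.** *From a tag and a computable list of race parameters, one can compute a schedule with the following properties. The set $X$ contains exactly one name from each race. If the machine of a race is a random learner, then it AE converges on the environment supplied by Lemma c with probability at most $r/m+1/h$.*

*Proof.* Given any program for $e$, dovetail the races, using distinct names throughout. After each stage append a filler to the list of conflicts, with $a_i=b_i=2$, so that the list is infinite.

Let $C_t$ be the set of calls that begin at least $t$ rounds. For a conflict $\kappa_i$ declared on opening $\alpha$, let $b_i=\alpha$, and let $a_i$ be another member. Put $i$ into $S$ if $\alpha$ returns.

If $\alpha$ returns, it is not in $X$. If it never returns, its ancestors are not in $X$. So we have a schedule, whether or not $e$ or the machines are total. Lemma c converts it effectively into a program for a total environment.

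By the recursion theorem with parameters (Rogers 1987), we can compute a program for $e$ that is equivalent to the program it produces. Then $e$ is an environment for the resulting graph $R$.

Let $\alpha$ be the name that Lemma e supplies for a given race. In $R$, the sentence $s_\alpha$ is true and $z$ is false. So every successful coin sequence lies in $A_{t,\alpha}-Z_t$ for all large $t$. By Fatou's lemma and Lemma e, the probability of success is at most $\lambda$. Q.E.D.

### 6.2. The Two Examples

Notice that every conflict lies within a single race, and that the levels of its $r+1$ members are distinct modulo $m$. A set of names is therefore safe if, in each race, its levels occupy at most $r$ residues.

*Proof of Theorem 1.* Enumerate the deterministic machines as $f_1,f_2,\dots$, regarding them as oracle machines that ignore the coin. Apply Lemma f with tag 3, running race $j$ against $f_j$ with
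$$m=2^j,\qquad r=2^j-1,\qquad h=2^{j+1}.$$
Let $R$ and $e$ be the resulting graph and environment. If $f_j$ is an effective learner, its probability of converging on $e$ is at most $1-2^{-j-1}$. Since it is deterministic, it fails on $e$.

Write $X=\{\alpha_1,\alpha_2,\dots\}$, with $\alpha_j$ from race $j$, and fix $n$. Our random learner has $\alpha_1,\dots,\alpha_n$ built into its program. For each $j>n$, it reserves $j$ coin tosses to select, once and for all, a residue modulo $2^j$ that it will omit.

At stage $t$, let $Y_t$ consist of $\alpha_1,\dots,\alpha_n$ together with those names in $C_t$ that come from a race $j$ with $n<j\le t$ and whose levels do not have that race's omitted residue. This set is safe, and an r.e. index for it is computable from finitely many tosses. The learner conjectures as in Corollary d.

A name outside $X$ is eventually outside $C_t$. So $Y_t$ converges pointwise to $X$ unless some $\alpha_j$ with $j>n$ has the omitted residue. The set $X$ does not depend on the tosses, so this event has probability at most $\sum_{j>n}2^{-j}=2^{-n}$. The learner therefore succeeds on every environment with probability at least $1-2^{-n}$. Q.E.D.

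*Proof of Theorem 2.* Code the tuples $(f,r,m,h)$ effectively by the numbers $d\ge3$. Let $R_d$ be the graph obtained from Lemmas f and c, with tag $d$ and the single race coded by $d$. Put
$$K_p=\{R_d: d\text{ codes a tuple with }r/m\ge p\}.$$

The tag can be found in the limit from any environment for $R_d$. Take the least length of a closed directed walk whose edges are all reported and whose vertices are all reported to be unlooped. Such walks occur only on the $d$-cycles, so this value stabilizes at $d$. While no value of at least 3 is available, use 3.

For each $d$, the set $X$ is a singleton $\{\alpha\}$. By Lemma b, the theory of $R_d$ is decidable. An ineffective learner can conjecture the $L_Q$-theory belonging to its current guess at the tag. Thus $\langle K_p,L_Q\rangle\in[EA]$.

Our random learner computes the schedule belonging to its current guess at the tag. It reads its first $t$ tosses as a binary fraction $u_t\in[0,1)$ and puts $j_t=\lfloor mu_t\rfloor$. It lets $Y_t$ be the set of names in $C_t$ whose levels are congruent modulo $m$ to one of
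$$j_t,\ j_t+1,\ \dots,\ j_t+r-1.$$
This set is safe, and the learner conjectures as in Corollary d.

Once the tag has stabilized, $j_t$ converges to a uniformly distributed residue. With probability $r/m\ge p$, the final window contains the residue of the level of $\alpha$, and then $Y_t$ converges pointwise to $X$. So the problem is in $[AEe]_p$.

Finally, let $q>p$ and let $f$ be any random learner. Choose $1\le r<m$ and $h$ with $p\le r/m$ and $r/m+1/h<q$. The corresponding $R_d$ belongs to $K_p$. By Lemma f, it has an environment on which $f$ succeeds with probability less than $q$. Q.E.D.

## 7. Variations and Limits

### 7.1. The Hypothesis Language

Both theorems remain true if identity is admitted in the hypotheses and the evidence. Lemmas a through d apply unchanged to sentences with identity, and the races can use the same sentences as before.

Proposition 2 shows that the prefix ∀∃ cannot be shortened or reversed while keeping the separation above probability one half. It also shows that the separation disappears for the full first-order language. I have not determined what happens for the full $\Sigma_n$ and $\Pi_n$ languages with $n\ge3$.

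### 7.2. The Worlds

Like the example in Kelly and Glymour's Theorem 1, ours are specially constructed problems in which the obstacle is computational. Proposition 4 shows that the obstacle must be of this kind: whatever a coin achieves with probability above one half, an ineffective learner achieves with certainty. Whether a coin can help at such probabilities on the class of all countable models of a finite background theory remains open.

### 7.3. Summary

For effective piecemeal convergence we have, whenever $0<p<q<1$,
$$[AEe]=[AEe]_1\ \subsetneq\ \bigcap_{u<1}[AEe]_u\ \subsetneq\ [AEe]_q\ \subsetneq\ [AEe]_p .$$
A computable theorist who insists on probability one gains nothing from chance. Every further risk he accepts, however small, brings new problems within reach.

## REFERENCES

Ambainis, A. (1996), "Probabilistic and Team PFIN-Type Learning: General Properties", *Proceedings of the Ninth Annual Conference on Computational Learning Theory*. Full version, arXiv:cs/0504001.

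de Leeuw, K.; Moore, E. F.; Shannon, C. E.; and Shapiro, N. (1956), "Computability by Probabilistic Machines", in C. E. Shannon and J. McCarthy (eds.), *Automata Studies*. Princeton: Princeton University Press, pp. 183–212.

Gaifman, H. (1982), "On Local and Non-Local Properties", in J. Stern (ed.), *Proceedings of the Herbrand Symposium*. Amsterdam: North-Holland, pp. 105–135.

Kelly, K. T. (1996), *The Logic of Reliable Inquiry*. New York: Oxford University Press.

Kelly, K. T. and Glymour, C. (1989), "Convergence to the Truth and Nothing but the Truth", *Philosophy of Science 56*: 185–220.

Kinber, E. and Zeugmann, T. (1991), "One-Sided Error Probabilistic Inductive Inference and Reliable Frequency Identification", *Information and Computation 92*: 253–284.

Kyburg, H. E. (1961), *Probability and the Logic of Rational Belief*. Middletown: Wesleyan University Press.

Matiyasevich, Y. (1993), *Hilbert's Tenth Problem*. Cambridge, Mass.: MIT Press.

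Meyer, L. (1997), "Probabilistic Language Learning under Monotonicity Constraints", *Theoretical Computer Science 185*: 81–128.

Nies, A. (2005), "Lowness Properties and Randomness", *Advances in Mathematics 197*: 274–305.

Peirce, C. S. (1878), "The Doctrine of Chances", *Popular Science Monthly 12*: 604–615.

Pitt, L. (1989), "Probabilistic Inductive Inference", *Journal of the ACM 36*: 383–433.

Rogers, H. (1987), *Theory of Recursive Functions and Effective Computability*. Cambridge, Mass.: MIT Press.

Rumyantsev, A. and Shen, A. (2013), "Probabilistic Constructions of Computable Objects and a Computable Version of Lovász Local Lemma", arXiv:1305.1535.

Wiehagen, R.; Freivalds, R.; and Kinber, E. (1984), "On the Power of Probabilistic Strategies in Inductive Inference", *Theoretical Computer Science 28*: 111–133.
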